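# Online Optimization of LTI Systems Under Persistent Attacks: A Short Proof via Scalar Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the two main theorems of Galarza-Jimenez, Bianchin, Poveda and Dall'Anese on a stabilized linear plant driven by a gradient-flow controller. The cost is smooth, has a unique minimizer, and satisfies the Polyak-Łojasiewicz inequality. The theorems give exponential input-to-state stability under switching attacks on the controller or on the plant. They require that the attacks be sufficiently rare and brief, that attacks on the plant preserve its equilibria, and that the controller gain be small. We prove both by one elementary argument, with the original attack conditions and gain thresholds, and with the original tracking gains in the original error coordinates. Each attacked subsystem is bounded by a first-order filter that does not switch, so the attacks are eliminated before the loop is closed. The argument also removes the dwell-time parameters from the conditions for controller attacks, and it covers simultaneous attacks.

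## 1. Introduction

This paper concerns a linear time-invariant (LTI) plant with two feedback loops. A static inner loop stabilizes the plant, and a slow gradient flow steers it toward the minimizer of a cost that depends on an unknown signal $w$. In cyber-physical applications an adversary may repeatedly corrupt either loop. Galarza-Jimenez, Bianchin, Poveda and Dall'Anese [1, Thms. 1 and 2] gave explicit conditions under which the attacked system is exponentially input-to-state stable (E-ISS) with respect to $\dot w$.

Their analysis treats the two loops separately. For each loop it takes one Lyapunov function for the nominal mode and another for the attacked modes. It joins the two through timers, checks the result along flows and across jumps, builds a composite function, and invokes an ISS theorem for hybrid systems [2]. We show that no hybrid Lyapunov function is needed.

Two observations make this possible. First, for a smooth Polyak-Łojasiewicz (PL) cost, the optimality gap $V$ satisfies $2\mu V\le\|\nabla_u V\|^2\le2\ell V$. The left inequality gives decay in the nominal mode and the right one limits growth under attack, so a single function serves all modes. Second, the attack signal then enters each subsystem only through a transition kernel. An exponential bound on that kernel replaces the subsystem by a scalar time-invariant filter.

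**Related Works.** To our knowledge, [1] contains the only earlier proof of these theorems. Timer-based Lyapunov functions for interconnections with unstable modes appear in [3], and deception attacks on extremum seeking are studied in [4]. Without attacks, explicit time-scale separation bounds are derived in [5]. The contraction analysis in [6] also bounds the plant and controller errors separately, but it assumes strong convexity and has no attacked modes.

Our ingredients are classical. Lemma 1 collects standard facts on PL functions [7], and the optimality gap is the usual ISS function for perturbed gradient flows [8]. The product estimate in Lemma 3 is the average dwell-time argument of [9, 10]. Bounding a switched system by a scalar filter is the idea behind state-norm estimators [11]. From [1] we keep the error coordinates and the weights in the last step, since the gain formulas are written in terms of them. Those weights come from singular perturbation theory [12, Sec. 11.5].

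**Contributions.** Under the assumptions of Section 3 we obtain the following. i) One short proof gives both theorems of [1], including their constants. It uses no mode-dependent Lyapunov functions, no jump estimates, no hybrid stability theorem, and no lemma of [1]. ii) For attacks on the controller, the dwell-time parameters can be dropped from both the attack condition and the gain threshold. iii) E-ISS persists when both loops are attacked at once, under explicit bounds on the attacks and on the gain. This case is mentioned but not treated in [1].

**Organization.** Sections 2 and 3 fix the notation and the model. Section 4 states the results and Section 5 proves them. Section 6 works out two examples, and Section 7 concludes.

## 2. Preliminaries and Notation

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $|\cdot|_{\mathcal A}$ for the distance to a set $\mathcal A$, and $\|q\|_t=\sup_{s\le t}\|q(s)\|$. The extreme eigenvalues of a symmetric matrix are $\underline\lambda(\cdot)$ and $\bar\lambda(\cdot)$.

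Hybrid solutions are indexed by the time $t$ and the number $j$ of jumps. In our model a jump changes only the attacker's state. The physical variables are therefore locally absolutely continuous functions of $t$ alone, and differential inequalities are understood almost everywhere.

We use Grönwall's inequality in the following form. If $\phi$ is absolutely continuous on $[t_0,t]$ and $\dot\phi\le a\phi+q$ with $a,q$ integrable, then

$$\phi(t)\le e^{\int_{t_0}^ta}\,\phi(t_0)+\int_{t_0}^te^{\int_s^ta}\,q(s)\,ds. \tag{1}$$

## 3. Problem Formulation

We recall the setting of [1], omitting hypotheses that we do not use.

### 3.1. Nominal Plant and Controller

With the inner loop closed, the nominal system is

$$\dot x=Ax+Bu+Ew,\qquad \dot u=-\varepsilon\big(\nabla f_u(u)+G^\top\nabla f_y(Cx)\big).$$

Here $G=-CA^{-1}B$ and $H=-CA^{-1}E$, and the steady-state cost is $f(u,w)=f_u(u)+f_y(Gu+Hw)$. As in [1], whose thresholds divide by $\|G\|$, we take $G\ne0$.

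**Assumption 1.** There are $P,R\succ0$ with $A^\top P+PA=-R$. The signal $w$ solves $\dot w=\Pi(w)$, with $\Pi$ Lipschitz, and stays in a compact set $\mathcal W$.

**Assumption 2.** The gradients of $f_u$ and $f_y$ are Lipschitz with constants $\ell_u,\ell_y>0$. For $w\in\mathcal W$, the function $f(\cdot,w)$ has a unique minimizer $h(w)$, and $h$ is continuously differentiable. For some $\mu>0$, the gap $V(u,w):=f(u,w)-f(h(w),w)$ satisfies $\|\nabla_uf\|^2\ge2\mu V$ for all $u$ and all $w\in\mathcal W$.

We set

$$\ell=\ell_u+\ell_y\|G\|^2,\qquad c=\ell_y\|G\|\|C\|,\qquad c_w=\ell_y\|G\|\|H\|.$$

Thus $\nabla_uf$ is $\ell$-Lipschitz in $u$.

### 3.2. Attack Model

Two switching signals $\sigma_v,\sigma_u$, each with finitely many values, change the dynamics to

$$\dot x=A_{\sigma_v}x+B_{\sigma_v}u+E_{\sigma_v}w,\qquad \dot u=-\varepsilon M_{\sigma_u}\big(\nabla f_u(u)+G^\top\nabla f_y(Cx)\big). \tag{2}$$

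Each signal has one nominal mode, in which the matrices are $(A,B,E)$ and $M=I$, respectively. The other modes are attacks. With maxima taken over the attacks, let

$$\bar M=\max\|M_\sigma\|,\qquad \rho_a=\max\bar\lambda(A_\sigma+A_\sigma^\top).$$

The next assumption is needed only when the plant is attacked.

**Assumption 3.** Every attacked matrix $A_\sigma$ has an eigenvalue with positive real part. For all $u$ and all $w\in\mathcal W$, the point $\bar x(u,w)=-A^{-1}(Bu+Ew)$ is an equilibrium of every plant mode.

### 3.3. Admissible Attacks

For $i\in\{u,v\}$, the signal $\sigma_i$ is generated by an automaton with timers $\tau_{i,1}\in[0,N_{0,i}]$ and $\tau_{i,2}\in[0,T_{0,i}]$, where $N_{0,i}\ge1$. Let $I_i$ be the indicator that $\sigma_i$ is an attack, and put $\epsilon_u=\varepsilon$ and $\epsilon_v=1$. During flows,

$$\dot\tau_{i,1}\in[0,\epsilon_i\kappa_{i,1}],\qquad \dot\tau_{i,2}\in[0,\epsilon_i\kappa_{i,2}]-\epsilon_iI_i.$$

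A jump changes the mode and lowers $\tau_{i,1}$ by one. Let $N_i(s,t)$ count the jumps in $[s,t]$, and let $T_i(s,t)=\int_s^tI_i$. Integrating the timers gives

$$N_i(s,t)\le N_{0,i}+\epsilon_i\kappa_{i,1}(t-s),\qquad \epsilon_iT_i(s,t)\le T_{0,i}+\epsilon_i\kappa_{i,2}(t-s). \tag{3}$$

The timers play no further role.

### 3.4. Control Objective

Let $\vartheta$ be the full state, including $w$, the modes and the timers. Define

$$x_e=x-\bar x(u,w),\qquad u_e=u-h(w),\qquad \mathcal E=\|(x_e,u_e)\|,\qquad \mathcal A^*=\{\vartheta:\mathcal E=0\}.$$

We call $\mathcal A^*$ *E-ISS with gain* $\gamma$ if there are $c_1,c_2>0$ such that every solution satisfies

$$\mathcal E(t,j)\le c_1e^{-c_2(t+j)}\mathcal E(0,0)+\gamma(\|\dot w\|_t). \tag{4}$$

By (3), $j\le J_0+J_1t$ for constants $J_0,J_1$, so $t\ge(t+j-J_0)/(1+J_1)$. It therefore suffices to prove (4) with $t$ in place of $t+j$.

**Remark 1.** The proofs in [1] identify $|\vartheta|_{\mathcal A^*}$ with $\mathcal E$, and their explicit gains refer to this quantity. It is equivalent to the Euclidean distance in the original coordinates. Indeed, $x-\bar x(h(w),w)=x_e-A^{-1}Bu_e$ gives $|\vartheta|_{\mathcal A^*}\le(1+\|A^{-1}B\|)\mathcal E$. Conversely, $h$ is Lipschitz on $\mathcal W$, so $\mathcal E$ is a Lipschitz function that vanishes on $\mathcal A^*$ and is at most a constant times $|\vartheta|_{\mathcal A^*}$. Hence (4) also gives E-ISS for the Euclidean distance, with gain $(1+\|A^{-1}B\|)\gamma$.

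## 4. Main Results

The constants of the two theorems have a common form. Given $\alpha,b,\nu,\delta>0$, $d_1,d_2\ge0$, and $0<\underline p_i\le\bar p_i$ for $i=1,2$, define

$$\varepsilon^*=\frac{\alpha\nu}{b(c\nu+\ell\delta)},\qquad \theta=\frac{\delta}{\delta+b\ell},\qquad \Xi=\begin{bmatrix}\theta(\alpha/\varepsilon-bc)&-\theta b\ell\\-(1-\theta)\delta&(1-\theta)\nu\end{bmatrix}. \tag{5}$$

The choice of $\theta$ makes $\Xi$ symmetric. Put

$$r=\big(\theta d_1,(1-\theta)d_2\big),\qquad \bar a=\max\{\theta\bar p_1,(1-\theta)\bar p_2\},\qquad \underline a=\min\{\theta\underline p_1,(1-\theta)\underline p_2\},$$

and

$$\gamma(s)=\frac1\varepsilon\Big(\frac{\bar a}{\underline a}\Big)^{1/2}\frac{\|r\|}{\underline\lambda(\Xi)}\,s. \tag{6}$$

### 4.1. Attacks on the Dynamic Feedback

Define

$$\hat M=\max\{1,\bar M\},\qquad \lambda_u=\mu-\kappa_{u,2}(\mu+\bar M\ell),\qquad K_u=e^{(\mu+\bar M\ell)T_{0,u}}.$$

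When the controller is not attacked, we set instead $(\hat M,\lambda_u,K_u)=(1,\mu,1)$. Further, let

$$\omega_u=\frac{\max\{1,\ell^2\}}{\mu},\qquad \rho_u=2\lambda_u-\kappa_{u,1}\ln\omega_u,\qquad \tau_{0,u}=N_{0,u}\ln\omega_u+2\ln K_u.$$

Let $U_{\bar w}$ be a bound for $\|\nabla h\|$ on $\mathcal W$. It appears only to match [1].

**Theorem 1** ([1, Thm. 1]). *Let Assumptions 1 and 2 hold, let only the controller be attacked, and suppose that $\rho_u>0$. In (5) and (6), take*

$$\begin{aligned}
&\underline p_1=\underline\lambda(P),\quad \bar p_1=\bar\lambda(P),\quad \alpha=\underline\lambda(R),\quad b=2\hat M\|PA^{-1}B\|,\quad d_1=2\|PA^{-1}E\|,\\
&\underline p_2=\tfrac12\min\{\mu,1\},\quad \bar p_2=\tfrac12e^{\tau_{0,u}}\max\{\ell^2/\mu,1\},\quad \nu=\rho_u\underline p_2,\\
&\delta=c\,e^{\tau_{0,u}}\max\{\ell,\bar M\},\quad d_2=e^{\tau_{0,u}}\max\{c_w,U_{\bar w}\}.
\end{aligned}$$

*If $0<\varepsilon<\varepsilon^*$, then $\Xi\succ0$ and $\mathcal A^*$ is E-ISS with gain (6).*

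### 4.2. Attacks on the Static Feedback

Fix $\tilde\beta>0$ and define

$$\rho_s=\frac{\underline\lambda(R)}{\bar\lambda(P)},\qquad \omega_v=\max\Big\{\frac{\bar\lambda(P)}{\tilde\beta},\frac{\tilde\beta}{\underline\lambda(P)}\Big\},\qquad \rho_v=\rho_s-\kappa_{v,1}\ln\omega_v-\kappa_{v,2}(\rho_s+\rho_a),$$

$$\tau_{0,v}=N_{0,v}\ln\omega_v+T_{0,v}(\rho_s+\rho_a),\qquad K_v=\big(e^{\tau_{0,v}}\bar\lambda(P)/\underline\lambda(P)\big)^{1/2}.$$

**Theorem 2** ([1, Thm. 2]). *Let Assumptions 1–3 hold, let only the plant be attacked, and suppose that $\rho_v>0$. In (5) and (6), take*

$$\begin{aligned}
&\underline p_1=\min\{\underline\lambda(P),\tilde\beta\},\quad \bar p_1=e^{\tau_{0,v}}\max\{\bar\lambda(P),\tilde\beta\},\\
&\alpha=\rho_v\underline p_1,\quad b=2\bar p_1\|A^{-1}B\|,\quad d_1=2\bar p_1\|A^{-1}E\|,\\
&\underline p_2=\mu/2,\quad \bar p_2=\ell^2/(2\mu),\quad \nu=\mu^2,\quad \delta=\ell c,\quad d_2=c_w.
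\end{aligned}$$

*If $0<\varepsilon<\varepsilon^*$, then $\Xi\succ0$ and $\mathcal A^*$ is E-ISS with gain (6).*

**Remark 2.** The conditions $\rho_u>0$ and $\rho_v>0$ and the quantities $\varepsilon^*,\theta,r$ are exactly those of [1]. The statements in [1] leave $\rho$ and $\Xi$ unspecified, and we use the values from the proofs there. The gain in [1] is (6) divided by a number $k\in(0,1)$, so our statements cover every such $k$.

### 4.3. A Larger Threshold and Simultaneous Attacks

The same proof gives more if its constants are not rounded to those of [1].

**Proposition 1.** *Let Assumptions 1 and 2 hold and suppose that $\lambda_u>0$. Consider either of the following cases.*

*(a) Only the controller is attacked, and $\Gamma:=2\|PA^{-1}B\|/\underline\lambda(R)$.*

*(b) Both loops are attacked, Assumption 3 holds, $\rho_v>0$, and $\Gamma:=2K_v\|A^{-1}B\|/\rho_v$.*

*Then $\mathcal A^*$ is E-ISS with a linear gain whenever*

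$$0<\varepsilon<\frac{\lambda_u}{\hat Mc\,\Gamma\,(\lambda_u+\hat M\ell K_u)}. \tag{7}$$

None of these conditions involves $\kappa_{u,1}$ or $N_{0,u}$.

## 5. Analysis

The proof has three steps:

1. Bound the controller error by a scalar filter.
2. Bound the error of the attacked plant by a scalar filter.
3. Close the resulting loop, in which nothing switches.

Fix a solution and write $g=\nabla_uf(u,w)$. Since $\bar x$ is an equilibrium of the active plant mode and $Cx=Gu+Hw+Cx_e$, system (2) becomes

$$\dot x_e=A_{\sigma_v}x_e+A^{-1}B\dot u+A^{-1}E\dot w,\qquad \dot u=-\varepsilon M_{\sigma_u}(g+\Delta),\qquad \|\Delta\|\le c\|x_e\|. \tag{8}$$

### 5.1. Analysis of the Dynamic Feedback under Attacks

We measure the controller error by $\psi=\sqrt{2V/\mu}$ in every mode.

**Lemma 1.** *We have $\mu\psi\le\|g\|\le\sqrt{\ell\mu}\,\psi$ and $\|u_e\|\le\psi\le(\ell/\mu)\|u_e\|$. In particular, $\mu\le\ell$.*

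*Proof.* The first inequality is the PL condition. Together with $\|g\|\le\ell\|u_e\|$, it gives the last. The step $u\mapsto u-g/\ell$ lowers $f$ by at least $\|g\|^2/(2\ell)$, so $\|g\|^2\le2\ell V$, which is the second.

For the third, freeze $w$ and follow $u'=-g$. While $\psi>0$, we have $\psi'=-\|g\|^2/(\mu\psi)\le-\|u'\|\le-\mu\psi$. Thus the length of the orbit is at most the initial value of $\psi$. The endpoint of the orbit has $\psi=0$, so it is $h(w)$. ∎

**Lemma 2.** *We have $\psi\le\zeta$, where $\zeta(0)=K_u\psi(0)$ and*

$$\dot\zeta=-\varepsilon\lambda_u\zeta+K_uq,\qquad q:=\varepsilon\hat Mc\sqrt{\ell/\mu}\,\|x_e\|+\frac{c_w}{\mu}\|\dot w\|. \tag{9}$$

*Proof.* Since $\nabla_uf(h(w),w)=0$, the chain rule and (8) give

$$\begin{aligned}
\dot V&=g^\top\dot u+\big[\nabla f_y(Gu+Hw)-\nabla f_y(Gh(w)+Hw)\big]^\top H\dot w\\
&\le-\varepsilon g^\top M_{\sigma_u}g+\varepsilon\hat Mc\|g\|\|x_e\|+c_w\|u_e\|\|\dot w\|.
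\end{aligned}$$

By Lemma 1, $-g^\top M_{\sigma_u}g$ is at most $-\mu^2\psi^2$ in the nominal mode and at most $\bar M\ell\mu\psi^2$ under attack. Where $\psi>0$ we have $\dot V=\mu\psi\dot\psi$, and hence

$$\dot\psi\le a\psi+q,\qquad a:=\varepsilon\big(-\mu+(\mu+\bar M\ell)I_u\big).$$

By (3), $e^{\int_s^ta}\le K_ue^{-\varepsilon\lambda_u(t-s)}$. If $\psi>0$ on $[0,t]$, then (1) gives $\psi(t)\le\zeta(t)$. If $\psi(t)>0$ but $\psi$ vanishes earlier, let $t_0$ in (1) decrease to the last zero of $\psi$. The initial term disappears, and the bound follows because $q\ge0$. If $\psi(t)=0$, the bound is trivial. ∎

Combining (8) with Lemmas 1 and 2, we obtain

$$\|\dot u\|\le\varepsilon\hat M\big(c\|x_e\|+\sqrt{\ell\mu}\,\zeta\big)\le\varepsilon\hat M\big(c\|x_e\|+\ell\zeta\big). \tag{10}$$

### 5.2. Analysis of the Static Feedback under Attacks

**Lemma 3.** *Under Assumption 3, we have $\|x_e\|\le\eta$, where $\eta(0)=K_v\|x_e(0)\|$ and*

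$$\dot\eta=-\tfrac12\rho_v\eta+K_v\big(\|A^{-1}B\|\|\dot u\|+\|A^{-1}E\|\|\dot w\|\big). \tag{11}$$

*Proof.* Let $\varkappa=(\bar\lambda(P)/\underline\lambda(P))^{1/2}$. This is the geometric mean of the two numbers whose maximum is $\omega_v$, so $1\le\varkappa\le\omega_v$. The Lyapunov equation gives $\|e^{At}\|\le\varkappa e^{-\rho_st/2}$. In an attacked mode $\|e^{A_\sigma t}\|\le e^{\rho_at/2}$, and $\rho_a>0$ because $A_\sigma$ is unstable.

The switches cut $[s,t]$ into $N_v+1$ pieces, some possibly of length zero. No two consecutive pieces are nominal, so at most $1+N_v/2$ of them are. Multiplying the bounds and using (3), we find that the transition matrix $\Phi$ of $A_{\sigma_v}$ satisfies

$$\|\Phi(t,s)\|\le\varkappa\,\omega_v^{N_v/2}\,e^{[(\rho_s+\rho_a)T_v-\rho_s(t-s)]/2}\le K_ve^{-\rho_v(t-s)/2}.$$

Variation of constants in (8) now gives the claim. ∎

### 5.3. Analysis of the Interconnection

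**Lemma 4.** *Let $\xi=(\xi_1,\xi_2)$ have nonnegative entries. Let $S_1,S_2$ be locally absolutely continuous, with $\underline p_i\xi_i^2\le S_i\le\bar p_i\xi_i^2$ and*

$$\dot S_1\le\xi_1\big(-\alpha\xi_1+\varepsilon b(c\xi_1+\ell\xi_2)+d_1\|\dot w\|\big), \tag{12}$$

$$\dot S_2\le\xi_2\big(-\varepsilon\nu\xi_2+\varepsilon\delta\xi_1+d_2\|\dot w\|\big). \tag{13}$$

*If $0<\varepsilon<\varepsilon^*$, then $\lambda:=\varepsilon\underline\lambda(\Xi)>0$ and*

$$\|\xi(t)\|\le(\bar a/\underline a)^{1/2}e^{-\lambda t/(4\bar a)}\|\xi(0)\|+\gamma(\|\dot w\|_t).$$

*Proof.* We have $\Xi_{22}>0$ and $\det\Xi=\theta(1-\theta)\alpha\nu(1/\varepsilon-1/\varepsilon^*)>0$, so $\Xi\succ0$. The sum $S=\theta S_1+(1-\theta)S_2$ lies between $\underline a\|\xi\|^2$ and $\bar a\|\xi\|^2$. By Young's inequality,

$$\dot S\le-\varepsilon\xi^\top\Xi\xi+r^\top\xi\,\|\dot w\|\le-\frac{\lambda}{2\bar a}S+\frac{\|r\|^2\|\dot w\|^2}{2\lambda}.$$

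By (1), $S(t)\le e^{-\lambda t/(2\bar a)}S(0)+\bar a\|r\|^2\|\dot w\|_t^2/\lambda^2$. Divide by $\underline a$ and take square roots. ∎

In the next two proofs, Lemmas 1–3 give $\mathcal E\le\|\xi\|$ and $\|\xi(0)\|\le c_0\mathcal E(0)$, with $c_0$ independent of the solution. The bounds $\underline p_i\xi_i^2\le S_i\le\bar p_i\xi_i^2$ hold by construction. Lemma 4 therefore yields (4) once (12) and (13) are checked.

**Proof of Theorem 1.** Take $\xi=(\|x_e\|,\zeta)$, $S_1=x_e^\top Px_e$ and $S_2=\underline p_2\zeta^2$. The plant is not attacked, so

$$\dot S_1=-x_e^\top Rx_e+2x_e^\top PA^{-1}(B\dot u+E\dot w),$$

and (10) gives (12). Next, $\omega_u\ge\ell/\mu\ge1$ and $N_{0,u}\ge1$ imply

$$\rho_u\le2\lambda_u,\qquad K_u\le K_u\sqrt{\ell/\mu}\le e^{\tau_{0,u}}.$$

Also, $2\underline p_2=\min\{\mu,1\}$ implies $2\underline p_2\le\mu$ and $2\underline p_2\hat M\le\max\{\ell,\bar M\}$. Multiplying (9) by $2\underline p_2\zeta$ thus gives (13). ∎

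**Proof of Theorem 2.** Here $(\hat M,\lambda_u,K_u)=(1,\mu,1)$. Take $\xi=(\eta,\zeta)$ and $S_i=\underline p_i\xi_i^2$. Since $K_v\le K_v^2\le\bar p_1/\underline p_1$, multiplying (11) by $2\underline p_1\eta$ and using (10) with $\|x_e\|\le\eta$ gives (12). Since $\sqrt{\ell\mu}\le\ell$, multiplying (9) by $\mu\zeta$ gives (13). ∎

**Proof of Proposition 1.** Take $\xi_2=\sqrt{\mu/\ell}\,\zeta$ and $S_2=\xi_2^2/2$. Take $(\xi_1,S_1)=(\|x_e\|,x_e^\top Px_e)$ in case (a), and $(\xi_1,S_1)=(\eta,\eta^2/2)$ in case (b).

The first bound in (10) gives $\|\dot u\|\le\varepsilon\hat M(c\xi_1+\ell\xi_2)$, so (12) holds as above, with $b/\alpha=\hat M\Gamma$. By (9), inequality (13) holds with $\nu=\lambda_u$ and $\delta=\hat McK_u$. For these values, $\varepsilon^*$ is the threshold in (7). Finally, $\mathcal E\le\sqrt{\ell/\mu}\,\|\xi\|$ and $\|\xi(0)\|\le c_0\mathcal E(0)$, so Lemma 4 gives (4) with a linear gain. ∎

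## 6. Numerical Examples

Both examples are computed in closed form. They use $f_u=f_y=\frac12\|\cdot\|^2$, $A=-I$, $P=I$ and $R=2I$. Only the controller may be attacked, with $M_\sigma=-I$, $N_{0,u}=T_{0,u}=\kappa_{u,1}=1$ and $\kappa_{u,2}=1/4$.

### 6.1. Comparison of Thresholds

Consider a scalar plant with $B=C=E=1$. Then $\mu=\ell=\omega_u=2$, $c=\Gamma=\lambda_u=1$ and $K_u=e^4$. The threshold of Theorem 1 is

$$\varepsilon^*=\frac{2-\ln2}{2-\ln2+16e^8}\approx2.7\times10^{-5},$$

while that of Proposition 1 is $1/(1+2e^4)\approx9.1\times10^{-3}$. If $\kappa_{u,1}$ is raised to $3$, Theorem 1 no longer applies, but (7) is unchanged.

### 6.2. Role of the Error Coordinates

The gain (6), with $\Xi$ as in (5), cannot be transferred unchanged to the Euclidean distance of Remark 1. Let $x=(x_1,x_2)$, with $x_1,x_2,u,w\in\mathbb R^2\cong\mathbb C$ and output $x_1$, and let

$$\dot x_1=-x_1+u+w,\qquad \dot x_2=-x_2+Lu,\qquad \dot w=2\mathrm i\varepsilon w,\qquad \mathcal W=\{|w|=1\}.$$

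Here $h(w)=-w/2$, so $|x_2|=L/2$ on $\mathcal A^*$. If the attacker stays idle, there is a periodic solution with

$$u=-\frac{w}{1+(1+2\mathrm i)(1+2\mathrm i\varepsilon)},\qquad x_2=\frac{Lu}{1+2\mathrm i\varepsilon}.$$

As $\varepsilon\to0$, $|x_2|\to L/\sqrt8$. For small $\varepsilon$, the distance from this solution to $\mathcal A^*$ therefore always exceeds $L/7$.

For large $L$, on the other hand, $\theta$ is of order $1/L$, so $\bar a/\underline a=O(L)$ and $\|r\|=O(1)$. Moreover, $\underline\lambda(\Xi)\to(1-\theta)\nu$ as $\varepsilon\to0$. The limit of $\gamma(\|\dot w\|_t)$ is thus $O(\sqrt L)$, and some conversion factor is necessary in Remark 1.

## 7. Conclusions

Both E-ISS theorems of [1] follow from Grönwall's inequality for the square root of the optimality gap, a product of matrix exponential bounds, and one $2\times2$ determinant. Because the attacks are eliminated one subsystem at a time, the same proof handles simultaneous attacks under condition (7). It still relies on the plant modes sharing their equilibria, and attacks that move the equilibria are not covered.
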